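\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,url}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{notations}[proposition]{Notations}
\newtheorem{remark}[proposition]{Remark}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\Tr}{\operatorname{Trace}}
\newcommand{\cyc}{\sum_{\mathrm{cyc}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tp}{^{\top}}
\title{Multiplying $(14\times14)$ matrices with $1612$ multiplications and $(21\times21)$ matrices with $4867$, over any ring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For every $n\ge2$ we construct a non-commutative algorithm with integer coefficients that multiplies $(n\times n)$ matrices with at most $n^3/3+31n^2/8+O(n)$ multiplications. It needs $1612$ multiplications for $n=14$, and $4867$ for $n=21$, where Sedoglavic's divide-and-conquer inequality gave $5240$. In characteristic~$2$ these counts fall to $1591$ and $4822$. To our knowledge they are the best bounds over arbitrary rings and in characteristic~$2$ respectively. We do not improve the size~$7$, and we claim no record for algorithms that may use fractions.
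\end{abstract}

\section{Introduction}
This note is devoted to the following bound.

\begin{proposition}\label{prop:main}
Write $\langle u,v,w\rangle_K$ for the rank of the product of a $(u\times v)$ matrix by a $(v\times w)$ matrix, with coefficients in $K$. Let $n\ge2$ and $m=\lfloor n/2\rfloor+1$. Let $\mu=0$ if $m$ is even and $\mu=1$ if $m$ is odd, and put
\[
R(n)=\tfrac83\,m(m-1)(m-2)+(12+\mu)\,m(m-1)+2m+7+
\begin{cases}0&(n\text{ even}),\\ 6m^2-3&(n\text{ odd}).\end{cases}
\]
Then
\begin{equation}\label{eq:main}
\langle n,n,n\rangle_{\Z}\le R(n)+\binom{m-1}{2}
\qquad\text{and}\qquad
\langle n,n,n\rangle_{\F_2}\le R(n).
\end{equation}
\end{proposition}

The first bound applies to matrices over any ring, commutative or not. It equals $n^3/3+cn^2+O(n)$, where $8c=27,\,31,\,25,\,29$ for $n\equiv0,\,1,\,2,\,3\pmod 4$. In the second bound, $c$ is smaller by $1/8$.

Our starting point is Sedoglavic's inequality~\cite{Sed}
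\begin{equation}\label{eq:sed}
\langle u+v,u+v,u+v\rangle\le\langle u,u,u\rangle+3\langle u,u,v\rangle+3\langle v,v,u\rangle\qquad(u>v),
\end{equation}
which comes from Strassen's algorithm~\cite{Str} applied to matrices padded with zeros. It holds over every coefficient ring, and in~\cite{Sed} it gives $250$ for the size~$7$ and $5240$ for the size~$21$. For every size from $14$ to $23$, Proposition~\ref{prop:main} is below all that~(\ref{eq:sed}) yields from the table of~\cite{Sed}. It is also below the values $2103$ and $3200$ obtained there by other means for the sizes $15$ and~$18$. Many ingredients of~(\ref{eq:sed}) have since been improved (see~\cite{Per}), but for the sizes listed in the appendix we know of no algorithm with integer coefficients that matches~(\ref{eq:main}). Over $\F_2$, the recent bound $245$ for the size~$7$~\cite{Med} gives $7\cdot245=1715$ for the size~$14$, against $1591$ here.

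We too pad the matrices, but we then cut them into many $(2\times2)$ blocks and use Pan's trilinear aggregation~\cite{Pan}. The aggregated products~(\ref{eq:G}), the idea of padding so that sums of entries vanish, and the use of Strassen's identity on the correction terms are all due to Pan. His method was refined in~\cite{DIS} and by Schwartz and Zwecher~\cite{SZ}, who reach $n^3/3+15n^2/4+61n/6+8$ for even $n\neq16$. Our integer bound is smaller for every such~$n$.

The closest work is the further refinement by Khoruzhii, Gel\ss{} and Pokutta~\cite{KGP}. We quote its counts from memory and have not been able to check them:
\begin{equation}\label{eq:kgp}
\tfrac13n^3+3n^2+\tfrac{37}6n+5\quad(n\text{ even}),\qquad
\tfrac13n^3+\tfrac72n^2+\tfrac{14}3n-\tfrac{11}2\quad(n\text{ odd}).
\end{equation}
The algorithms of~\cite{SZ,KGP} use fractions such as $1/11$ (a drawback noted in~\cite{FM}), so they are not valid over every ring. Our contribution is to give the block indices alternating signs. This removes every division, and it makes many aggregated products cancel in pairs.

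Two limitations should be stated at once. First, Proposition~\ref{prop:main} gives nothing new for the sizes $7$ and $9$ featured in~\cite{Sed}, and we claim no improvement below the size~$14$. Second, when fractions are allowed, the counts~(\ref{eq:kgp}) are lower than our integer counts, by a few per cent at most for the sizes in the appendix. Our count in characteristic~$2$ is lower than~(\ref{eq:kgp}) for all $n\ge14$ with $n\equiv2,3\pmod4$.

Sections~\ref{sec:divide} and~\ref{sec:conquer} treat even sizes, and Section~\ref{sec:odd} treats odd sizes.

\section{Divide}\label{sec:divide}
\begin{remark}
The rank $\langle n,n,n\rangle_K$ is the least number of terms $\alpha(N)\beta(M)\gamma(P)$, with $\alpha,\beta,\gamma$ linear forms over $K$, whose sum is $\Tr(NMP)$. We call such a term a \emph{product}. Two products that have two factors in common, up to sign, add up to a single product.
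\end{remark}

\begin{notations}
Indices $i,j,k$ range over $\{1,\dots,m\}$ and $a,b,c$ over $\{0,1\}$, and $\bar a=1-a$. The rows and columns of a $(2m\times2m)$ matrix $X$ are labelled by the pairs $(i,a)$. Its $(2\times2)$ blocks are $X_{ij}$, and $X_{ij}^{ab}$ is the entry in row $(i,a)$ and column $(j,b)$. We put
\[
w_i=(-1)^{m-i},\qquad \nu_a=(-1)^a,\qquad\text{so that}\quad\sum_i w_i=\mu .
\]
Let $\Omega$ be the diagonal matrix with entries $w_i\nu_a$, let $e$ be the column of $2m$ ones, and let $f=\Omega e$. Then $f\tp e=0$. Two labels are singled out, $s=(m,0)$ and $t=(m,1)$; they satisfy $f_s=1$ and $f_t=-1$. Finally,
\[
T(A,B,C)=\Tr(A\Omega B\Omega C\Omega)
=\sum_{i,j,k}\sum_{a,b,c}w_iw_jw_k\,\nu_a\nu_b\nu_c\,A_{ij}^{ab}B_{jk}^{bc}C_{ki}^{ca}.
\]
\end{notations}

Some changes of the arguments do not affect $T$.

\begin{lemma}\label{lem:shift}
Suppose that $f\tp A=f\tp B=f\tp C=0$ and $f\tp y=0$. If one of the three matrices, $X$, is replaced by $X+ye\tp$, then $T(A,B,C)$, $f\tp X$ and $Xf$ are unchanged. The same holds for $X+ez\tp$ if $Af=Bf=Cf=0$ and $z\tp f=0$.
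\end{lemma}
\begin{proof}
Let $X'$ follow $X$ in the cyclic order $A,B,C$. Then $ye\tp\Omega X'=yf\tp X'=0$, so the trace is unchanged. Moreover $f\tp ye\tp=0$ and $ye\tp f=0$. The second case is symmetric: if $X''$ precedes $X$, then $X''\Omega ez\tp=X''fz\tp=0$.
\end{proof}

We use this freedom to clear almost all of the diagonal. Subtracting a diagonal entry from its row is a device found in~\cite{GM}, and we recall that~\cite{KGP} also recentres its variables.

\begin{lemma}\label{lem:pad}
Let $n=2m-2$. There is a linear map with integer coefficients, from $(n\times n)$ to $(2m\times2m)$ matrices, such that the images $A,B,C$ of $N,M,P$ satisfy $T(A,B,C)=\Tr(NMP)$, and such that every image $X$ satisfies
\begin{enumerate}
\item[\textup{(P1)}] $f\tp X=0$;
\item[\textup{(P2)}] $X_{ii}^{aa}=0$ for $(i,a)\ne(m,0)$;
\item[\textup{(P3)}] $Xf=0$;
\item[\textup{(P4)}] $X_{ii}^{10}=0$ for $i<m$.
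\end{enumerate}
\end{lemma}
\begin{proof}
Denote the unit columns by $\varepsilon_x$, and let $x$ run over the $n$ labels other than $s$ and $t$. Let $U$ have the columns $\varepsilon_x-f_x\varepsilon_s$, and let $V$ have the rows $f_x\varepsilon_x\tp+\varepsilon_t\tp$. Then $f\tp U=0$ and $Vf=0$. The rows of $V\Omega$ are $\varepsilon_x\tp-\varepsilon_t\tp$, so $V\Omega U$ is the identity. Hence
\[
T(UNV,UMV,UPV)=\Tr(NMP),
\]
and these three matrices satisfy (P1) and (P3).

Apply Lemma~\ref{lem:shift} twice to each of them. First add $ez\tp$, where $z_{(i,1)}=0$ for all $i$, where $z_{(i,0)}=X_{ii}^{11}-X_{ii}^{10}$ for $i<m$, and where $z_s$ is determined by $z\tp f=0$. The new matrix, still called $X$, has $X_{ii}^{10}=X_{ii}^{11}$ for $i<m$. Then add $ye\tp$, where $y_{(i,a)}=-X_{ii}^{aa}$ for $(i,a)\neq s$, and where $y_s$ is determined by $f\tp y=0$. This gives (P2) and (P4). No division is needed, because $f_s=1$.
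\end{proof}

\section{Conquer}\label{sec:conquer}
We first establish an identity for arbitrary $(2m\times2m)$ matrices. We then count the products that survive on padded ones.

\begin{notations}
The symbol $\cyc$ denotes the sum over the three cyclic permutations of the letters $A,B,C$. For a $(2\times2)$ matrix $Y$ we put
\[
\rho^a(Y)=Y^{a0}-Y^{a1},\qquad \kappa^a(Y)=Y^{0a}-Y^{1a},\qquad \tau(Y)=Y^{00}-Y^{11}.
\]
\end{notations}

We need Strassen's identity in the following form.

\begin{lemma}\label{lem:strassen}
For $(2\times2)$ matrices $A,B,C$,
\[
\sum_{a,b,c}\nu_a\nu_b\nu_c\,A^{ab}B^{ca}C^{bc}
=\tau(A)\tau(B)\tau(C)+\cyc\sum_a\nu_a\,\rho^a(A)\,\kappa^a(B)\,C^{\bar a\bar a}.
\]
\end{lemma}
\begin{proof}
The inner sum on the right expands to
\begin{multline*}
\bigl(A^{01}B^{10}C^{11}-A^{10}B^{01}C^{00}\bigr)
+\bigl(A^{00}B^{00}C^{11}-A^{11}B^{11}C^{00}\bigr)\\
+\bigl(A^{11}B^{01}C^{00}-A^{01}B^{00}C^{11}\bigr)
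+\bigl(A^{10}B^{11}C^{00}-A^{00}B^{10}C^{11}\bigr).
\end{multline*}
Under $\cyc$ the last two brackets vanish. The first gives the six terms on the left in which $a,b,c$ are not all equal. The second, added to $\tau(A)\tau(B)\tau(C)$, gives the remaining two.
\end{proof}

Let $L_{ijk}^{abc}(X)=X_{ij}^{ab}+X_{jk}^{ca}+X_{ki}^{bc}$. The signed aggregated products are
\begin{equation}\label{eq:G}
G_{ijk}^{abc}=w_iw_jw_k\,\nu_a\nu_b\nu_c\;L_{ijk}^{abc}(A)\,L_{ijk}^{cab}(B)\,L_{ijk}^{bca}(C).
\end{equation}
Their three factors are the sums of the rows of the array
\begin{equation}\label{eq:array}
\begin{array}{ccc}
A_{ij}^{ab}&A_{jk}^{ca}&A_{ki}^{bc}\\[3pt]
B_{ij}^{ca}&B_{jk}^{bc}&B_{ki}^{ab}\\[3pt]
C_{ij}^{bc}&C_{jk}^{ab}&C_{ki}^{ca}
\end{array}
\end{equation}
Put $S=\frac13\sum G_{ijk}^{abc}$, the sum being over all $i,j,k,a,b,c$.

\begin{remark}\label{rem:orbits}
The rotation $(i,j,k;a,b,c)\mapsto(j,k,i;c,a,b)$ has order three and leaves~(\ref{eq:G}) unchanged. An orbit of size three therefore contributes one product~(\ref{eq:G}) to $S$. A fixed point $(i,i,i;a,a,a)$ contributes $9w_i\nu_aA_{ii}^{aa}B_{ii}^{aa}C_{ii}^{aa}$. Thus $S$ is a sum of products with integer coefficients, one for each orbit.
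\end{remark}

\begin{lemma}\label{lem:identity}
For all $(2m\times2m)$ matrices, $T(A,B,C)=S-\mu E_0-E_1-E_2-E_3$, where
\begin{align*}
E_0&=\sum_{i,j}w_iw_j\;\tau(A_{ij})\,\tau(B_{ij})\,\tau(C_{ij}),\\
E_1&=\cyc\sum_{i,j,a}w_iw_j\nu_a\;\rho^a(A_{ij})\,\kappa^a(B_{ij})
\Bigl(\mu C_{ij}^{\bar a\bar a}+\sum_kw_k\bigl(C_{jk}^{aa}+C_{ki}^{aa}\bigr)\Bigr),\\
E_2&=\cyc\sum_{i,j,a}w_iw_j\nu_a\;A_{ij}^{a\bar a}\,\kappa^a(B_{ij})\,(Cf)_{(j,a)},\\
E_3&=\cyc\sum_{i,j,a}w_iw_j\nu_a\;(f\tp A)_{(i,a)}\,\rho^a(B_{ij})\,C_{ij}^{\bar aa}.
\end{align*}
\end{lemma}
\begin{proof}
Both sides have integer coefficients, so we may compute over $\mathbb{Q}$. A monomial of~(\ref{eq:G}) is obtained by choosing a column of~(\ref{eq:array}) for each of $A,B,C$. The rotation permutes the columns cyclically. So the $27$ choices fall into nine classes of three, and the three choices in a class have the same sum over all indices. It follows that $S$ is the sum, over all indices, of one choice from each class.

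\emph{Columns $(1,2,3)$.} These give $T(A,B,C)$.

\emph{Columns $(1,3,2)$.} The monomial $A_{ij}^{ab}B_{ki}^{ab}C_{jk}^{ab}$ does not depend on $c$. As $\nu_0+\nu_1=0$, the sum is zero.

\emph{Columns $(1,1,1)$.} The monomial does not depend on $k$, and $\sum_kw_k=\mu$. By Lemma~\ref{lem:strassen} we get $\mu E_0$, together with the part of $E_1$ that contains $\mu C_{ij}^{\bar a\bar a}$.

\emph{Exactly two columns.} These six classes are represented by $(1,1,2)$, $(1,2,2)$ and their images under cyclic permutation of the letters. Replacing $(A,B,C;a,b,c)$ by $(B,C,A;c,a,b)$ only permutes the rows of~(\ref{eq:array}). After summing over $c$, the six classes therefore give
\begin{equation}\label{eq:mixed}
\cyc\sum_{i,j,k}w_iw_jw_k\sum_{a,b}\nu_a\nu_b\,
A_{ij}^{ab}\bigl(\kappa^a(B_{ij})+\rho^b(B_{jk})\bigr)C_{jk}^{ab}.
\end{equation}
For $(2\times2)$ matrices $Y,Z$, one checks for each value of the free index that
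\[
\sum_b\nu_bY^{ab}Z^{ab}=Y^{a\bar a}\rho^a(Z)+\rho^a(Y)Z^{aa},\qquad
\sum_a\nu_aY^{ab}Z^{ab}=\kappa^b(Y)Z^{\bar bb}+Y^{bb}\kappa^b(Z).
\]
Apply the first relation to the half of~(\ref{eq:mixed}) that contains $\kappa^a(B_{ij})$, and the second to the other half. The sum over $a,b$ becomes
\begin{multline*}
\sum_a\nu_a\Bigl[A_{ij}^{a\bar a}\kappa^a(B_{ij})\rho^a(C_{jk})
+\rho^a(A_{ij})\kappa^a(B_{ij})C_{jk}^{aa}\\
+\kappa^a(A_{ij})\rho^a(B_{jk})C_{jk}^{\bar aa}
+A_{ij}^{aa}\rho^a(B_{jk})\kappa^a(C_{jk})\Bigr].
\end{multline*}
The first term gives $E_2$, because $\sum_kw_k\rho^a(C_{jk})=(Cf)_{(j,a)}$. The third gives $E_3$, because $\sum_iw_i\kappa^a(A_{ij})=(f\tp A)_{(j,a)}$. A cyclic renaming of the letters and of $i,j,k$ turns the fourth into $\rho^a(A_{ij})\kappa^a(B_{ij})C_{ki}^{aa}$. With the second term, it gives the rest of $E_1$.
\end{proof}

The signs $w_i$ now shorten $S$.

\begin{lemma}\label{lem:count}
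If $A,B,C$ satisfy \textup{(P2)}, then $S-\mu E_0$ is a sum of at most
\begin{equation}\label{eq:count}
\tfrac83m(m-1)(m-2)+(6+\mu)m(m-1)+2m+1+\binom{m-1}2
\end{equation}
products with integer coefficients. Those counted by the binomial coefficient are multiples of~$2$.
\end{lemma}
\begin{proof}
We sort the orbits of Remark~\ref{rem:orbits} by the number of distinct values among $i,j,k$.

\emph{Three values.} There are $8m(m-1)(m-2)/3$ orbits.

\emph{Two values.} Each orbit has exactly one representative $(i,i,j;a,b,c)$ with $i\ne j$. We keep the $6m(m-1)$ products for which $a,b,c$ are not all equal. The others come in pairs $G_{iij}^{aaa}+G_{jji}^{aaa}$. When $a=0$ and $m\in\{i,j\}$ we keep both members, which makes $2(m-1)$ products. In all other cases (P2) gives $X_{ii}^{aa}=X_{jj}^{aa}=0$, so that
\[
G_{iij}^{aaa}+G_{jji}^{aaa}
=(w_i+w_j)\,\nu_a\,(A_{ij}^{aa}+A_{ji}^{aa})(B_{ij}^{aa}+B_{ji}^{aa})(C_{ij}^{aa}+C_{ji}^{aa}).
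\]
This vanishes when $i-j$ is odd, and it is twice a product when $i-j$ is even. The set $\{1,\dots,r\}$ contains $\lfloor(r-1)^2/4\rfloor$ pairs of equal parity. Taking $r=m$ for $a=1$ and $r=m-1$ for $a=0$, we find
\[
\Bigl\lfloor\frac{(m-1)^2}4\Bigr\rfloor+\Bigl\lfloor\frac{(m-2)^2}4\Bigr\rfloor=\binom{m-1}2
\]
such products.

\emph{One value.} For each $i$ there are two fixed points and two further orbits, which contribute $G_{iii}^{001}$ and $G_{iii}^{110}$. These two products have opposite signs. Their factors have the form $X_{ii}^{00}+X_{ii}^{01}+X_{ii}^{10}$ and $X_{ii}^{11}+X_{ii}^{01}+X_{ii}^{10}$ respectively. For $i<m$, property (P2) shows that they cancel and that both fixed points contribute zero. For $i=m$ three products remain, one of which is $9A_{mm}^{00}B_{mm}^{00}C_{mm}^{00}$.

Finally, $\mu E_0$ has $\mu\,m(m-1)$ terms with $i\neq j$. Its terms with $i=j<m$ vanish. The term with $i=j=m$ is $\mu A_{mm}^{00}B_{mm}^{00}C_{mm}^{00}$, and it merges with the product just mentioned. Adding these numbers gives~(\ref{eq:count}).
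\end{proof}

Now let $n=2m-2$, and take $A,B,C$ from Lemma~\ref{lem:pad}. By (P1) and (P3) we have $E_3=E_2=0$. The sum $E_1$ has $6m(m-1)$ terms with $i\ne j$, and six terms with $i=j=m$. For $i=j<m$, properties (P2) and (P4) give $\kappa^0(X_{ii})=\rho^1(X_{ii})=0$, so those terms vanish.

Adding $6m(m-1)+6$ to~(\ref{eq:count}), we see that $\Tr(NMP)$ is a sum of at most $R(n)+\binom{m-1}2$ products with integer coefficients. At most $R(n)$ of them survive modulo~$2$. This proves Proposition~\ref{prop:main} for even~$n$.

For $n=14$ we have $m=8$ and $\mu=0$. Then $R(14)=896+672+23=1591$, and the integer algorithm uses $1591+21=1612$ multiplications.

\section{An algorithm for matrices of odd size}\label{sec:odd}
When $n=2m-1$ there is room for only one extra row and column, and we give up (P3) and (P4).

\begin{lemma}\label{lem:padodd}
Lemma~\ref{lem:pad} holds for $n=2m-1$ if only \textup{(P1)} and \textup{(P2)} are required.
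\end{lemma}
\begin{proof}
Let $x$ run over the $n$ labels other than $s$. Let $U$ have the columns $\varepsilon_x-f_x\varepsilon_s$, and let $V$ have the rows $f_x\varepsilon_x\tp$. Again $f\tp U=0$ and $V\Omega U$ is the identity. So $UNV$, $UMV$ and $UPV$ satisfy (P1) and give the required value of~$T$. Adding $ye\tp$ as in the last step of the proof of Lemma~\ref{lem:pad} gives (P2). By Lemma~\ref{lem:shift}, that step needs only (P1).
\end{proof}

For these matrices $E_3=0$, and Lemma~\ref{lem:count} still applies. We keep all $6m^2$ terms of $E_2$, and the $6m(m-1)$ terms of $E_1$ with $i\neq j$.

Consider a term of $E_1$ with $i=j$ and $(i,a)\ne(m,0)$. By (P2) we have $\rho^a(X_{ii})=-\nu_aX_{ii}^{a\bar a}$. Up to sign, this term thus has the same first two factors as the term of $E_2$ with the same indices and the same order of letters, and the two merge. Only the three terms of $E_1$ with $i=j=m$ and $a=0$ are left.

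Compared with the even case, we have added $6m^2$ products and replaced six by three. The total grows by $6m^2-3$, which completes the proof of Proposition~\ref{prop:main}.

For $n=21$ we have $m=11$ and $\mu=1$. Then $R(21)=2640+1430+29+723=4822$, and the integer algorithm uses $4822+45=4867$ multiplications.

\section{Concluding remarks}
The bounds~(\ref{eq:main}) are cubic in $n$, so for large sizes they should be used recursively. The base case $n=34$ gives the exponent $\log_{34}16907<2.7608$ over every ring, and $\log_{34}16771<2.7585$ in characteristic~$2$. The rational algorithm of~\cite{SZ} for the size $44$ gives about $2.7732$. These exponents concern small base cases only; far lower ones are known asymptotically.

In characteristic~$2$, the relation $w_i+w_j=0$ holds for all pairs of indices. With integer signs it holds for only about half of them, and this accounts for the whole difference between the two bounds in~(\ref{eq:main}). We do not know whether the $\binom{m-1}2$ extra products can be avoided over $\Z$.

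\appendix
\section{Summary of the bounds}
The second column gives the least value of the right-hand side of~(\ref{eq:sed}) that can be formed from the table of~\cite{Sed}. We also allow $u=v$, which is a plain Strassen step. For the lower rational counts of~\cite{KGP}, see~(\ref{eq:kgp}). For $n=16$ in characteristic~$2$, the known bound $47^2=2209$ (see~\cite{Med} for the rank~$47$) is better than ours.

\begin{center}
\begin{tabular}{r|rl|r|rr}
$n$ & \multicolumn{2}{c|}{(\ref{eq:sed}), with $(u,v)$} & \cite{SZ}, over $\mathbb{Q}$ & here, over $\Z$ & here, over $\F_2$\\\hline
14 & 1750 & $(8,6)$ & 1800 & 1612 & 1591\\
15 & 2110 & $(8,7)$ & & 1993 & 1972\\
16 & 2401 & $(8,8)$ & & 2333 & 2305\\
17 & 3019 & $(9,8)$ & & 2816 & 2788\\
18 & 3560 & $(12,6)$ & 3350 & 3063 & 3027\\
19 & 4188 & $(10,9)$ & & 3660 & 3624\\
20 & 4805 & $(12,8)$ & 4378 & 4144 & 4099\\
21 & 5240 & $(12,9)$ & & 4867 & 4822\\
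22 & 6293 & $(12,10)$ & 5596 & 5190 & 5135\\
23 & 7037 & $(12,11)$ & & 6051 & 5996\\
28 & & & 10550 & 10138 & 10047\\
30 & & & 12688 & 11984 & 11879\\
34 & & & 17790 & 16907 & 16771
\end{tabular}
\end{center}
\end{document}
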